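# Multi-component Condition-based Maintenance beyond Two Stages: Lower Bounds, Exact Complexity, and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Condition-based maintenance (CBM) of components that share a setup cost requires deciding, at each inspection, which components to maintain together. Zhu and Xiang formulated this problem for $n$ independently degrading components and $T$ stages. They solved the case $T=2$ by an algorithm that examines up to $2^n$ sets, and used that case to approximate longer horizons. We determine how far exact solution can be taken. Two stages need only $O(n\log n)$ operations, which is optimal for algebraic computation trees. With three stages the problem is strongly NP-hard and has no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$, although it has a polynomial-time approximation scheme. Its exact solution is $\mathrm{NP}^{\mathrm{PP}}$-hard under Turing reductions. Both hardness results hold for stochastically monotone degradation on 11 states, and for wear with independent, identically distributed increments on at most 24 states. For every fixed $T\ge3$, exact solution is polynomial-time Turing equivalent to $\mathrm{NP}^{\mathrm C_{T-2}\mathrm P}$, where $\mathrm C_k\mathrm P$ is level $k$ of the counting hierarchy, even for monotone degradation on $2T+5$ states.

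## 1. Introduction

In wind farms, pipelines and process plants, much of the cost of maintenance is paid before any repair begins. A crew must be sent or production must be stopped, whether one component needs attention or many. This shared setup cost, known as economic dependence, links the decisions on components that otherwise degrade independently.

Zhu and Xiang [1] model CBM with economic dependence as a multi-stage stochastic integer program that allows every grouping of components. For two stages, they characterize when moving a set into or out of the maintenance group lowers the cost. This yields an exact algorithm with exponential worst-case time, together with a faster heuristic. They handle longer horizons by solving the two-stage model repeatedly, with reported errors of up to about 18% on small instances.

Two improvements suggest themselves: remove the exponential search, and extend the exact method by a stage so that the rolling horizon looks further ahead. In this paper, we show that the first is possible and that the second is not, unless $\mathrm P=\mathrm{NP}$. We make three contributions.

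(1) **Prove lower bounds at three stages.** Finding a first-stage decision within a factor $1+n^{-21}$ of optimal is NP-hard, even with polynomially bounded data. This holds for monotone degradation on 11 states, the number used in the experiments of [1]. It also holds on 24 states when each component's wear has independent, identically distributed (i.i.d.) increments.

(2) **Determine the complexity of every fixed horizon.** Under polynomial-time Turing reductions, solving the three-stage model is equivalent to $\mathrm{NP}^{\mathrm{PP}}$. Each further stage raises the oracle by one level of the counting hierarchy, even under monotone degradation.

(3) **Give algorithms that meet these limits.** One sort solves the two-stage model, and no algebraic computation tree is asymptotically faster. The three-stage model has a polynomial-time approximation scheme, so the factor in (1) cannot be raised to a constant above one unless $\mathrm P=\mathrm{NP}$.

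Section 2 discusses earlier work, and Section 3 states the model. Section 4 develops the construction and the hardness results. Section 5 gives the algorithms, and Section 6 concludes. All proofs are in the Appendix.

## 2. Literature review

### 2.1 Multi-component maintenance

The closest work is [1]. A companion paper [2] treats age-based replacement by a two-stage approximation and a progressive-hedging heuristic. Andersen et al. [3] compare dynamic programming algorithms numerically. In such studies the practical obstacle is the exponential number of states or scenarios. That number is not a lower bound, since the two-stage model also has exponentially many scenarios.

Hardness is known for some deterministic models. Almgren et al. [4] prove that opportunistic replacement is NP-hard when costs depend on time and the horizon is part of the input. Schulz and Telha [5] show that a frequency-constrained maintenance problem is as hard as integer factorization. Our hard instances have time-independent costs, a fixed horizon and a fixed number of states per component.

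### 2.2 Stochastic programming

General two-stage stochastic programs are #P-hard [6, 7], and multi-stage programs with decision-dependent probabilities are PSPACE-hard [6]. Several probabilistic planning problems are $\mathrm{NP}^{\mathrm{PP}}$-complete [8]. Those reductions are free to design constraints or transitions that connect many variables. Restless bandits have independent components and are PSPACE-hard [9], but that result needs an unbounded number of periods. In the three-stage model of [1], the components interact only through three setup indicators.

We borrow three techniques. Azar and Micali [10] used quadratic scoring rules to connect games with a bounded number of rounds to the counting hierarchy, and the game in Appendix A.4 follows their idea. Our approximation scheme applies the exponential-sum method of Li and Deshpande [11]. Our two-stage algorithm applies a ratio-ordering argument, familiar from Shen, Coullard and Daskin [12], to the exchange tests of [1].

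We know of no earlier hardness result for this model at a fixed horizon. The main new step is to encode hard problems using only a shared setup cost and independent, monotone degradation.

## 3. Model development

**Notation.**

- $n,\ T,\ m$: numbers of components, stages and condition states
- $Q_i(g,g')$: transition probability of component $i$, with $Q_i(g,g')=0$ for $g'<g$
- $c_{i,\rm pm},\ c_{i,\rm cm}$: costs of preventive maintenance (PM) and corrective maintenance (CM)
- $c_{\rm s}$: setup cost
- $x\in\{0,1\}^n$: a decision, with $x_i=1$ if component $i$ is maintained

State 1 is new and state $m$ is failed. We call $Q_i(g,m)$ the *hazard* of state $g$.

At each stage the state vector $g$ is observed. Failed components must receive CM, and the others may receive PM. The stage cost $C(g,x)$ is the sum of these costs, plus $c_{\rm s}$ if $x\ne0$. Maintained components return to state 1, and then all components make independent transitions. The model of [1] is the following.

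**Multi-stage stochastic model (P1):**
$$
U_t(g,x)=C(g,x)+\mathbb E\,[V_{t+1}(g')\mid g,x],\qquad V_t(g)=\min_xU_t(g,x),\qquad V_{T+1}=0.
$$

The initial state is given, so we write $V_1$ and $U_1(x)$. A first-stage decision is *$\eta$-optimal* if $U_1(x)\le(1+\eta)V_1$. Model P2 is the case $T=2$. All data are explicitly listed nonnegative rationals.

Degradation is *monotone* if $\sum_{g'\ge h}Q_i(g,g')$ is nondecreasing in $g$ for all $i$ and $h$. It has *i.i.d. increments* if component $i$ moves from $g$ to $\min(m,g+X_i)$, where the law of the integer $X_i\ge0$ does not depend on $g$. The second property implies the first. It is the discrete counterpart of the stationary independent increments of the gamma processes used in [1].

PP is the class of problems that ask whether a polynomial-time predicate holds for more than half of all strings of a given length. The counting hierarchy [13] is defined by $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{k+1}\mathrm P=\mathrm{PP}^{\mathrm C_k\mathrm P}$.

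## 4. Structural properties of the multi-stage model

We establish four properties. The first shows that P1 can simulate a simple game. The second uses this game to prove strong NP-hardness. The third shows that the game can evaluate any Boolean circuit, and the fourth derives the exact complexity of P1.

**Definition 1.** A *selection game* has $k$ rounds and $N$ items. Item $i$ has a bit $\xi_i$ and two rational probability laws $\nu_i^0,\nu_i^1$, each supported on at most four integers. A *decision item* has a round $t_i\in\{1,\dots,k\}$ and a rational bonus $\beta_i$. A *chance item* has a round $t_i\in\{1,\dots,k-1\}$ and $\beta_i=0$.

In round $t$, the player sets the bits of that round's decision items. The bits of its chance items are then set by independent fair coins and revealed. After round $k$, independent values $Y_i\sim\nu_i^{\xi_i}$ are drawn, and the player receives
$$
\Big|\sum_iY_i\Big|+\sum_i\beta_i\xi_i .
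$$
Let $\operatorname{val}$ be the largest expected payoff. Let $\operatorname{val}(x)$ be the largest expected payoff when the first-round decisions are $\xi_i=x_i$.

The game is *$d$-symmetric* if there are probabilities $p_1,\dots,p_d$, with $p_r=p_{d+1-r}$, such that every $\nu_i^b$ arises by assigning them in order to a nondecreasing list of $d$ integers. The list may contain repetitions. ∎

**Proposition 1.** *Given a selection game and a rational $\gamma\in(0,1]$, one can construct in polynomial time an instance of P1 and rationals $A$ and $\lambda>0$ with the following properties. The instance has $T=k+2$, $m=2T+5$, monotone degradation, one component per item and two further components. Moreover, $V_1\le3T$, and for every first-stage decision $x$,*
$$
|V_1-(A-\lambda\operatorname{val})|\le\lambda\gamma,\qquad U_1(x)\ge A-\lambda\operatorname{val}(x)-\lambda\gamma. \tag{1}
$$
*If $k=1$ and the game is given in $d$-symmetric form, the instance can instead have i.i.d. increments and $m=3d+3$.*

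*Proof.* See Appendix A.1. ∎

The construction is easiest to see for $T=3$. The setup cost is 2. Each item becomes a component with PM cost $13\varepsilon$, CM cost 1 and the functioning states below, where $\varepsilon$ is small.

| Condition | new | low (4 states) | middle (initial) | high (4 states) |
|---|---|---|---|---|
| Hazard | $0$ | $\approx\varepsilon$ | $\approx3\varepsilon$ | $\approx6\varepsilon$ |

A component maintained at stage 1 reaches a low state at stage 2. A component left alone reaches a high state, unless it fails.

At stage 2, the decision on one large component determines whether a unit of hazard costs 2 or 3, because it changes the chance that the final setup is paid anyway. For a component of hazard $q$, this decision changes the cost by
$$
\min(13\varepsilon,3q)-\min(13\varepsilon,2q).
$$
This equals $q$ on the low states and $13\varepsilon-2q$ on the high states. Since it rises and then falls, a lightly worn and a heavily worn component can have the same influence on the joint decision. Two arbitrary laws can therefore be encoded without violating monotonicity.

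**Proposition 2.** *Fix $T\ge3$. It is NP-hard to find an $n^{-21}$-optimal first-stage decision, and NP-hard to compute $V_1$ within relative error $n^{-21}$. This holds for monotone degradation with $m=2T+5$ and all numerators and denominators bounded by a polynomial in $n$. For $T=3$, it also holds with i.i.d. increments and $m=24$.*

*Proof.* See Appendix A.2. ∎

Thus, unless $\mathrm P=\mathrm{NP}$, the three-stage model has no pseudo-polynomial algorithm and no fully polynomial-time approximation scheme. When numbers of polynomial bit length are allowed, the game can express much more.

**Proposition 3.** *Let $\varphi(z,y)$ be a Boolean circuit. In polynomial time one can construct items and a rational $\kappa>0$ as follows. Every law is uniform on a list of four integers. Each bit of $z$ is the bit of one item, all other items have $\nu_i^0=\nu_i^1$, and*
$$
\mathbb E\Big|\sum_iY_i\Big|=A'+\kappa\Pr_y[\varphi(z,y)=1],
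$$
*where $y$ is uniform and $A'$ does not depend on $z$.*

*Proof.* See Appendix A.3. ∎

**Proposition 4.** *Fix $T\ge3$. The value $V_1$ and an optimal first-stage decision can be computed in polynomial time with an $\mathrm{NP}^{\mathrm C_{T-2}\mathrm P}$ oracle. Each of these tasks is $\mathrm{NP}^{\mathrm C_{T-2}\mathrm P}$-hard under polynomial-time Turing reductions, even for monotone degradation with $m=2T+5$. For $T=3$, hardness also holds with i.i.d. increments and $m=15$.*

*Proof.* See Appendix A.4. ∎

Proposition 4 limits both exact approaches used in [1]. The first compares the costs of groups. For $T=3$, the cost of a group can be computed with a PP oracle. Hence, even if exact costs were supplied free of charge, no polynomial-time search could find the best group unless $\mathrm{NP}^{\mathrm{PP}}=\mathrm P^{\mathrm{PP}}$.

The second approach linearizes the model for an integer programming solver. An exact mixed-integer linear formulation for $T=3$, constructible in polynomial time, would give $\mathrm{NP}^{\mathrm{PP}}\subseteq\mathrm P^{\mathrm{NP}}$. By Toda's theorem [14], the polynomial hierarchy would then collapse.

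## 5. Solution algorithms

Neither algorithm in this section assumes monotone degradation.

### 5.1 Algorithm A: two stages

In P2, a functioning component has two options at the first stage, and a failed component has one. For an option that leaves hazard $q$, let $b=1-q$, and let $e$ be its immediate PM or CM cost, if any, plus $qc_{i,\rm cm}$. Label the options $-$ and $+$ so that $b_i^-\le b_i^+$.

**Algorithm A.**

1. For each component with one option, or with $b_i^-=b_i^+$, fix an option of least $e$.
2. Sort the other components by increasing key $(e_i^+-e_i^-)\,b_i^-/(b_i^+-b_i^-)$.
3. For each prefix of this order, including the empty one, form the decision that gives $+$ to the prefix and $-$ to the rest.
4. Add the decision that gives every component an option of least $e$. If no component has failed, also add the decision to do nothing.
5. Return the cheapest of these decisions.

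**Proposition 5.** *Algorithm A solves P2 in $O(n\log n)$ arithmetic operations and comparisons. Every algebraic computation tree that solves P2 for real-valued costs has depth $\Omega(n\log n)$.*

*Proof.* See Appendix A.5. ∎

The upper bound uses only the single-component cases of the exchange tests in [1]. Larger sets never need to be enumerated.

### 5.2 Algorithm B: three stages

Algorithm B approximates $U_1(x)$ by an additive cost, the first setup cost, and a fixed number of products with one factor per component. It minimizes this expression by dynamic programming over rounded partial products. At stage 2 it applies Algorithm A.

**Proposition 6.** *For $T=3$ and every fixed $\eta>0$, Algorithm B runs in polynomial time and gives a policy of expected cost at most $(1+\eta)V_1$.*

*Proof.* See Appendix A.6, which also gives the details of the algorithm. ∎

By Proposition 2, the running time cannot be made polynomial in $1/\eta$ unless $\mathrm P=\mathrm{NP}$.

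## 6. Conclusion and future research

Unless $\mathrm P=\mathrm{NP}$, two stages is the longest horizon for which the model of Zhu and Xiang can be solved exactly in polynomial time. Three stages allow any fixed accuracy in polynomial time, but not inverse-polynomial accuracy. For every longer fixed horizon, we have located exact solution in the counting hierarchy.

These are worst-case results. The hard instances use small, finely tuned hazards, and their increments are not gamma distributed. We leave open whether the three-stage model remains hard for discretized gamma processes, and how few states suffice for strong NP-hardness.

## Appendix

### A.1. Proof of Proposition 1

Put $H=T-1$, and choose an integer $R\ge1$ bounding every $|Y_i|$ and $|\beta_i|$. Let $Z_i=Y_i+R$, and let $z_i^b$ be its mean under $\nu_i^b$. Set
$$
\varepsilon=\frac{\gamma}{2100N^2T^6R},\quad \lambda=\frac{\varepsilon}{100T^2R},\quad c=(4T+1)\varepsilon,\quad\theta=N(\varepsilon+4\lambda R),\quad c_{\rm s}=2.
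$$

**Step 1: The components.** Functioning states are arranged in layers $0,1,2,\dots$ and ordered by layer, then by hazard. Layer 0 is state 1. A surviving component moves to the next layer. From the last layer it moves to the last state of that layer. A layer has one state unless stated otherwise.

Every item has PM cost $c$ and CM cost 1. For each atom $y$ of $\nu_i^1$ it has a *low state* of hazard $\varepsilon+4\lambda(y+R)$. For each atom $y$ of $\nu_i^0$ it has a *high state* of hazard $2T\varepsilon-2\lambda(y+R)$.

For a decision item, let $a=H-t_i\ge1$ and define $\mu_i$ by
$$
a\mu_i=(a+2)\varepsilon+\lambda(11z_i^1+z_i^0+\beta_i). \tag{2}
$$
The item starts in layer $a+1$, and its layers are as follows.

| Layers | Content |
|---|---|
| $0$ | hazard $0$ |
| $1,\dots,a-1$ | hazard $\varepsilon$ |
| $a$ | low states, entered with law $\nu_i^1$ |
| $a+1,\dots,a+H-1$ | hazard $\mu_i$ |
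| $a+H$ | high states, entered with law $\nu_i^0$ |

A chance item starts in layer 0 and has hazard 0 through layer $H-2$. Its coin is tossed on entering layer $t_i$. Layers $t_i,\dots,H-2$ each have two states, which record $\xi_i=1$ and $\xi_i=0$ in that order. Layer $H-1$ contains the low and high states. Bit 1 leads to a low state with law $\nu_i^1$, and bit 0 to a high state with law $\nu_i^0$.

There are two further components.

- The *clock* has PM cost 1, CM cost 5, and two layers with hazards 0 and 1. It starts in layer 1.
- The *anchor* has PM cost $3-\theta$ and CM cost 4. It starts in layer 0 and has hazard 0 through layer $H-2$. Layer $H-1$ has two equally likely states, with hazards 0 and $1/2$. We call the second one *risky*.

Each item hazard differs from its value at $\lambda=0$ by at most
$$
25\lambda R=\varepsilon/(4T^2). \tag{3}
$$
Hence $\varepsilon\le\text{low hazards}<\mu_i<\text{high hazards}\le2T\varepsilon$. In every component, the hazard is nondecreasing in the state, and the next state given survival is stochastically nondecreasing. So degradation is monotone. No component has more than $2T+5$ states, counting failure. We reach this number by inserting unreachable states of hazard 1 just before state $m$.

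Call a transition of an item *irregular* if the item fails.

*The version with i.i.d. increments.* Here $k=1$, so $a=1$ and there are no chance items. Index states by wear $0,\dots,M$, where $M=3d+2$ is failure. Put $q(0)=0$ and $q(d+1)=\mu_i$. Let $q(1),\dots,q(d)$ be the low hazards of the list for $\nu_i^1$, and let $q(d+2),\dots,q(2d+1)$ be the high hazards of the list for $\nu_i^0$, both in nondecreasing order. The increment equals

- $r$ with probability $(1-q(2d+1))p_r$, for $1\le r\le d$;
- $M-w$ with probability $q(w)-q(w-1)$, for $1\le w\le2d+1$.

In this version, the increments of the second kind are the irregular transitions. Wear $w\le2d+1$ has hazard exactly $q(w)$. The item starts at wear $d+1$. A regular transition from wear 0 gives a low state with law $\nu_i^1$. Because $p_r=p_{d+1-r}$, one from wear $d+1$ gives a high state with law $\nu_i^0$.

The clock starts at wear $M-1$ and has increment $M-1$. The anchor starts at wear 0 and has increment 0 or $M-1$ with equal probability.

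In both versions, each item transition is irregular with probability at most $2T\varepsilon$. The remaining steps apply to both.

**Step 2: Standard policies.** We allow randomized policies, which does not change the optimal costs. Call a policy *standard* if it

- maintains the clock at every stage $1,\dots,H$;
- gives PM to the anchor only at stage $H$, and only if it is risky;
- leaves no item with hazard above $c$ after the decision at stage $H$;
- performs only CM at stage $T$.

Any policy can be made standard without raising its cost or changing its first-stage decisions on items. Skipping the clock saves at most 3 and adds at least 4 at the next stage. Once the clock is always maintained, the setups at stages $1,\dots,H$ are paid regardless. An early PM of the anchor can then be postponed to stage $H$, and dropped if the anchor is not risky. During these changes, the new policy simulates the old clock and anchor when deciding on items. Finally, PM of an item with hazard above $c$ at stage $H$ saves more than it costs, and PM at stage $T$ is useless.

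**Step 3: Removing irregular transitions.** Fix a standard policy. Let $q_{is}$ be the hazard of item $i$ after the decision at stage $s$. Let $j=0$ if the anchor is risky and left alone at stage $H$, and let $j=1$ otherwise. Define
$$
L_i=c\cdot(\text{number of PMs of }i)+\sum_{s=1}^Hq_{is}+(1+j)q_{iH},\qquad L=\sum_iL_i-j\theta .
$$
The clock and the first $H$ setups cost $3H$. The expected CM cost of item $i$ is $\mathbb E\sum_sq_{is}$.

Let $I$ indicate that the anchor is risky, and let $\Pi=\prod_i(1-q_{iH})$. Given the history through the decision at stage $H$, the anchor and the final setup have expected cost
$$
3I+(1-I)\theta-j\theta+(1+j)(1-\Pi).
$$
Also, $0\le\sum_iq_{iH}-(1-\Pi)\le(Nc)^2/2$. So the expected total cost is within $(Nc)^2\le3N^2T^4\varepsilon^2$ of $A_0+\mathbb EL$, where $A_0=3H+(3+\theta)/2$.

Since $-2N\varepsilon\le L\le2NTc$, we get $V_1\le3T$, and the range of $L$ has length at most $9NT^2\varepsilon$.

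In the *regular system*, every item transition is conditioned on being regular, and $L$ is defined by the same formula with the same hazards. Standard policies restrict to this system, and its standard policies extend to the original one. Couple the two systems until the first irregular transition. Such a transition occurs with probability at most $2NT^2\varepsilon$, so the two values of $\mathbb EL$ differ by at most $18N^2T^4\varepsilon^2$. Therefore
$$
\big|\text{expected cost}-A_0-\mathbb E_{\rm reg}L\big|\le21N^2T^4\varepsilon^2=\lambda\gamma. \tag{4}
$$

**Step 4: The best plan for each item.** We now work in the regular system. For each item and transition, generate independently a coin and a sample from each of its two laws, to be used if needed.

For a decision item, let $\xi_i=1$ exactly when it is maintained at stage $t_i$. For a chance item, let $\xi_i$ be its coin for the transition after stage $t_i$. Let $Y_i$ be the $\nu_i^{\xi_i}$-sample for the transition into stage $H$. A decision depends only on earlier transitions, so the policy defines a randomized strategy for the game.

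The *intended plan* is as follows. A decision item with $\xi_i=1$ is maintained only at stage $t_i$. A chance item with $\xi_i=1$ is never maintained. An item with $\xi_i=0$ is maintained only at stage $H$, and there exactly when $j=1$. Under this plan,
$$
L_i=D_i+j(\varepsilon+4\lambda Z_i), \tag{5}
$$
where $D_i$ is given below.

| | $\xi_i=1$ | $\xi_i=0$ |
|---|---|---|
| decision item | $(t_i-1)\mu_i+c+(a+1)\varepsilon+8\lambda Z_i$ | $(H-1)\mu_i+4T\varepsilon-4\lambda Z_i$ |
| chance item | $2\varepsilon+8\lambda Z_i$ | $4T\varepsilon-4\lambda Z_i$ |

We claim that on every sample path, $L_i$ is at least the right side of (5).

A chance item costs $(2+j)q$ if it is never maintained, where $q$ is its low or high hazard. Otherwise it costs at least $c$. Low states have $3q<c$, and high states have $2q<c<3q$. This proves the claim for chance items.

For a decision item, first set $\lambda=0$, so that $\mu_i=(1+2/a)\varepsilon$. Both intended plans then cost $B=c+(t_i-1)\mu_i+(a+1+j)\varepsilon$. Summing hazards gives the following.

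| Stages at which PM is done | $(L_i-B)/\varepsilon$ |
|---|---|
| none | $j(2T-1)$ |
| $H$ only | $1-j$ |
| $s$ only, $t_i\le s<H$ | $2(s-t_i)/a$ |
| $s$ only, $s<t_i$ | $2(1+j)/a$ |
| two or more | at least $4T+1-3(T-2)$ |

Every unintended plan thus costs at least $B+\varepsilon/T$. By (3), restoring $\lambda$ changes the cost of any plan by at most $(T+1)\varepsilon/(4T^2)\le\varepsilon/(2T)$. This proves the claim.

**Step 5: The game.** Put $Y=\sum_iY_i$. By the claim and the choice of $\theta$,
$$
L\ge\sum_iD_i+4\lambda jY.
$$
The indicator $I$ is a fair coin, independent of all $\xi_i$ and $Y_i$. If $I=0$, then $j=1$. If $I=1$, then $jY\ge(Y-|Y|)/2$, with equality for the better choice of $j$. Hence
$$
\mathbb E_{\rm reg}L\ge\sum_i\mathbb E[D_i+3\lambda Y_i]-\lambda\,\mathbb E|Y|. \tag{6}
$$
For a chance item, the summand is an explicit constant. For a decision item, its conditional value at $\xi_i=1$ minus that at $\xi_i=0$ is
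$$
(a+2)\varepsilon+11\lambda z_i^1+\lambda z_i^0-a\mu_i=-\lambda\beta_i,
$$
by (2). So the right side of (6) is $A_1-\lambda\cdot(\text{expected payoff})$ for an explicit rational $A_1$.

Conversely, any strategy for the game gives a standard policy with equality in (6), by using the intended plans and the better choice of $j$. Together with (4) and Step 2, this proves (1) with $A=A_0+A_1$. ∎

### A.2. Proof of Proposition 2

Maximum Cut is NP-hard on graphs of maximum degree three [15]. Take such a graph with $N$ vertices. Number its edges $e=1,2,\dots$ and orient them arbitrarily. Put $p=1/(1000N^4)$ and $R=4N$.

Each vertex $v$ is a first-round decision item, and any later rounds are empty. For each edge $e$ at $v$, the variable $Y_v$ takes the value $\pm(2e+\xi_v)$ with probability $p$. The sign is $+$ at the tail and $-$ at the head. Otherwise $Y_v=0$. Then $|Y_v|\le R$, and the game is 7-symmetric with probabilities $(p,p,p,1-6p,p,p,p)$.

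Define
$$
G=\sum_v|Y_v|+\sum_{u<v}\big(|Y_u+Y_v|-|Y_u|-|Y_v|\big).
$$
Let $K$ be the number of nonzero $Y_v$. If $K\le2$, then $G=|\sum_vY_v|$. If $K\ge3$, the two differ by at most $RK(K-1)\le RK(K-1)(K-2)$. Their expectations therefore differ by at most
$$
R(3Np)^3=108N^4p^3<p^2/9 .
$$

Suppose $Y_u$ and $Y_v$ take the values belonging to edges $e$ and $f$. If $e\ne f$, the sign of $Y_u+Y_v$ does not depend on the bits, so $|Y_u+Y_v|$ is affine in them. If $e=f$, it equals $|\xi_u-\xi_v|$. Consequently
$$
\mathbb EG=\alpha+\sum_v\alpha_v\xi_v+p^2\operatorname{cut}(\xi),
$$
where $\operatorname{cut}(\xi)$ counts the edges whose ends have different bits. The coefficients are explicit integer multiples of $p^2$, and $|\alpha_v|\le1$. Set $\beta_v=-\alpha_v$. The expected payoff is then within $p^2/9$ of $\alpha+p^2\operatorname{cut}(\xi)$.

Apply Proposition 1 with $\gamma=p^2/9$. Each datum of the instance results from a bounded number of arithmetic operations on polynomially bounded integers. Its numerator and denominator are therefore polynomially bounded.

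For fixed $T$ we have $\lambda p^2=\Theta(N^{-20})$ and $n=N+2$. So $n^{-21}V_1<\lambda p^2/9$ for large $N$. By (1), an $n^{-21}$-optimal decision $x$ satisfies $\operatorname{val}(x)\ge\operatorname{val}-3p^2/9$. Its cut is within $5/9$ of the maximum, and hence is maximum. Likewise, an estimate of $V_1$ with relative error $n^{-21}$ gives the maximum cut size within $1/3$. ∎

### A.3. Proof of Proposition 3

We may assume that the circuit consists of NAND gates and that its output $o$ is a gate. Create one item for each input, one for each gate, and an auxiliary item for each gate. Number them $1,\dots,N$. Each item $v$ independently draws a uniform pair $(b_v,\sigma_v)\in\{0,1\}\times\{-1,1\}$.

Consider the expressions $\sigma_v-\sigma_{v+1}$ for $v<N$. For each gate $g$ with inputs $u,v$ and auxiliary item $h$, also consider
$$
\sigma_ub_u+\sigma_vb_v+2\sigma_g(b_g-1)-\sigma_hb_h .
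$$
All these expressions vanish exactly when the signs agree and, at every gate, $b_g=\operatorname{NAND}(b_u,b_v)$ and $b_h=b_u\oplus b_v$. Thus each assignment $(z',y)$ to the input bits extends to exactly two solutions.

List the expressions as $E_1,E_2,\dots$ and put $S=\sum_r6^rE_r$. Since $|E_r|\le5$, we have $S=0$ exactly when all $E_r$ vanish. Collecting terms gives $S=\sum_v\sigma_vs_v(b_v)$, with explicit integers $s_v(0)$ and $s_v(1)$.

Let $a$ be the length of $z$. For an input $v$ belonging to $z$, let $F_v=\mathbf 1[b_v\ne z_v]$. Let $F_o=-b_o$, and let $F_v=0$ for the other items. Define
$$
Y_v=(a+1)\sigma_vs_v(b_v)+F_v,\qquad F=\sum_vF_v .
$$
Reversing all signs sends $S$ to $-S$ and preserves $F$. Since $|F|\le a+1$, averaging over this reversal gives
$$
\mathbb E\Big|\sum_vY_v\Big|=\mathbb E\max\{(a+1)|S|,|F|\}=(a+1)\mathbb E|S|+\mathbb E\big[|F|\,\mathbf 1[S=0]\big].
$$
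The first term does not depend on $z$.

Given $S=0$, the pair $(z',y)$ is uniform, and $F$ is the Hamming distance between $z$ and $z'$ minus $\varphi(z',y)$. Hence $|F|=F+2\cdot\mathbf 1[z'=z,\ \varphi(z,y)=1]$, and
$$
\mathbb E\big[|F|\ \big|\ S=0\big]=\frac a2-\Pr_{z',y}[\varphi(z',y)=1]+2^{1-a}\Pr_y[\varphi(z,y)=1].
$$
Only the last term depends on $z$. If $y$ has length $a'$, then $\Pr[S=0]=2^{a+a'+1}/4^N$. The claim follows with $\kappa=2^{a'+2}/4^N$. ∎

### A.4. Proof of Proposition 4

Put $k=T-2$.

**(1) Upper bound.** Let $D$ be the product of all denominators in the input. By backward induction, $U_t$ and $V_t$ are integer multiples of $D^{-(T-t+1)}$ and have polynomial length.

We show that $V_{T-1-j}$ and a minimizing decision are computable in polynomial time with an $\mathrm{NP}^{\mathrm C_j\mathrm P}$ oracle. Proposition 5 gives the case $j=0$.

Assume the case $j-1$. Then $D^TU_{T-1-j}$ is a sum, over next states, of nonnegative integers computable with an $\mathrm{NP}^{\mathrm C_{j-1}\mathrm P}$ oracle. It is therefore a #P function relative to that oracle. Toda's theorem [14] relativizes and gives $\mathrm{PP}^{\mathrm{NP}^O}\subseteq\mathrm P^{\mathrm{PP}^O}$ for every oracle $O$. So $U_{T-1-j}$ is computable with a $\mathrm C_j\mathrm P$ oracle. Binary search with an $\mathrm{NP}^{\mathrm C_j\mathrm P}$ oracle now finds its minimum, and prefix search finds a minimizer.

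**(2) A scoring game.** We use Torán's quantifier characterization [16]. For each language in $\mathrm{NP}^{\mathrm C_k\mathrm P}$, an input is accepted exactly when $f_0(u)=1$ for some string $u$, where:

- all strings have a polynomial length $\ell$;
- $f_k(u,y_1,\dots,y_k)$ is a polynomial-time predicate, which also depends on the input;
- $f_{j-1}(u,y_1,\dots,y_{j-1})=1$ exactly when more than half of the strings $y_j$ give $f_j=1$.

Take a full binary tree of depth $k$, with an independent uniform string at each non-root node. The *true bit* of a node at depth $j$ is $f_j$, evaluated at $u$ and the strings on its path. For an internal node $v$, let $p_v$ be the probability, given that path, that a child's true bit is 1. The true bit of $v$ is then $\mathbf 1[p_v>1/2]$.

In round $j+1$, the player announces $r_v\in\{0,2^{-\ell},\dots,1\}$ for every node at depth $j$. The strings at depth $j+1$ are then drawn. In round 1 the player also chooses $u$.

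Let $e_v=\mathbf 1[r_v>1/2]$ at internal nodes, and let $e_v$ be the true bit at leaves. Write $v',v''$ for the children of $v$, and $|v|$ for its depth. With $W=2\cdot4^\ell$, the score is
$$
\Phi=e_{\rm root}-\sum_{v\ \rm internal}W^{|v|+1}(r_v-e_{v'})(r_v-e_{v''}).
$$

Fix the first move and any continuation. Let $\delta_v=\Pr[r_v\ne p_v]$, with $\delta_v=0$ at leaves. When $r_v$ is announced, the true bits of its children are conditionally independent with mean $p_v$. With true bits in place of $e_{v'}$ and $e_{v''}$, the product for $v$ would therefore have mean
$$
\mathbb E(r_v-p_v)^2\ge4^{-\ell}\delta_v.
$$
Using $e_{v'}$ and $e_{v''}$ changes this mean by at most $\delta_{v'}+\delta_{v''}$. Also $e_{\rm root}\le f_0(u)+\delta_{\rm root}$. Summing gives
$$
\mathbb E\Phi\le f_0(u)-\sum_vW^{|v|}\delta_v .
$$
Truthful announcements achieve $f_0(u)$. So the optimal score is 1 for accepted inputs and 0 otherwise. In an optimal first move, $e_{\rm root}$ is the answer, and every non-optimal first move loses at least 1.

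**(3) Reduction to P1.** Choose a polynomial $s>2\ell$ such that the integer $4^\ell\Phi$ has absolute value at most $2^{s-1}$. Put $\rho=4^\ell2^{-s}$. A circuit that tests whether a uniform $s$-bit integer is less than $4^\ell\Phi+2^{s-1}$ accepts with probability $1/2+\rho\Phi$. Add a first-round decision bit $z_0$, and make the circuit reject when $z_0=0$.

Let $z$ contain all the player's moves and the strings at depths below $k$. Invalid encodings of an announcement are read as 0. Let $y$ contain the leaf strings and the $s$ extra bits.

Apply Proposition 3. Give each item belonging to $z$ the type and round of its bit, make the other items first-round decision items, and set all bonuses to zero. The result is a 4-symmetric selection game with
$$
\operatorname{val}=A'+\kappa\big(\tfrac12+\rho\max_uf_0(u)\big),
$$
in which a non-optimal first move loses at least $\kappa\rho$.

Apply Proposition 1 with $\gamma=\kappa\rho/8$. By (1), an optimal first-stage decision satisfies $\operatorname{val}(x)\ge\operatorname{val}-2\gamma$. It is therefore an optimal first move, and it reveals the answer.

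For the value problem, build a second game in which the item $z_0$ uses its law $\nu^0$ for both bit values. That game has value $A'$. The two values of $V_1$ determine $\operatorname{val}-A'$ within $\kappa\rho/4$, which again reveals the answer. ∎

### A.5. Proof of Proposition 5

**(1) Upper bound.** Put $F=\sum_ie_i-c_{\rm s}\prod_ib_i$. A decision that maintains something costs $F+2c_{\rm s}$, and doing nothing costs $F+c_{\rm s}$. It suffices to show that the candidates include a minimizer of $F$.

Take a minimizer that agrees with Step 1, and let $P=\prod_ib_i$. If $c_{\rm s}P=0$, then giving every component an option of least $e$ also minimizes $F$.

Suppose $c_{\rm s}P>0$. If component $i$ uses option $-$, switching it cannot reduce $F$, so
$$
e_i^+-e_i^-\ge c_{\rm s}P\,(b_i^+-b_i^-)/b_i^- .
$$
Its key is at least $c_{\rm s}P$. If it uses option $+$, then
$$
e_i^+-e_i^-\le c_{\rm s}P\,(b_i^+-b_i^-)/b_i^+ .
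$$
Its key is at most $c_{\rm s}Pb_i^-/b_i^+<c_{\rm s}P$. So the components using $+$ form a prefix. After sorting, prefix and suffix sums and products evaluate all candidates in $O(n)$ operations. For rational input, all numbers have polynomial length.

**(2) Lower bound.** Take one failed component and $n$ functioning components of hazard $1/2$. Let state 1 have hazard 0. Set $c_{\rm s}=c_{i,\rm cm}=2^n$ and $c_{i,\rm pm}=2^{n-1}+u_i$, where $0\le u_i\le2^{n-1}$. Giving PM to a set $S$, rather than to no component, changes the cost by
$$
\sum_{i\in S}u_i-(2^{|S|}-1).
$$
From an optimal decision or the optimal value, $O(n)$ more operations decide whether all these quantities are nonnegative.

Together with $\sum_iu_i=2^n-1$, these inequalities describe the convex hull of the permutations of $(1,2,\dots,2^{n-1})$ [17]. By strict convexity, the further condition $\sum_iu_i^2=(4^n-1)/3$ leaves exactly these $n!$ points. A solver for P2 thus recognizes this set with $O(n)$ extra operations.

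Ben-Or's theorem [18] states that an algebraic computation tree recognizing a subset of $\mathbb R^n$ with $J$ connected components has depth at least $c_1\log J-c_2n$, for absolute constants $c_1,c_2>0$. Taking $J=n!$ completes the proof. ∎

### A.6. Proof of Proposition 6

If $c_{\rm s}=0$, the problem separates by component. Otherwise, scale so that $c_{\rm s}=1$. Fix a small rational $\delta>0$.

At stage 2, each option has parameters $(e,b)$ as in Section 5.1. Let $v_i(g_i)$ be the least $e$ among the options of component $i$, and put $h=-\ln b\in[0,\infty]$. The expected final setup cost is $1-\exp(-\sum_ih_i)$.

Choose finitely many tangents $\psi_r+\tau_ru$ of $1-e^{-u}$, together with the constant 1, whose minimum is within $\delta$ of that function on $[0,\infty]$. Here $\psi_r,\tau_r\ge0$, and we use $0\cdot\infty=0$.

Let $s\in\{0,1\}$ indicate a setup at stage 2. Define
$$
w_{isr}(g_i)=\min(e+\tau_rh)-v_i(g_i)\in[0,\infty],
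$$
where the minimum is over the options that $s$ allows, and is $\infty$ if there are none. Exchanging minima shows that $V_2(g)-\sum_iv_i(g_i)$, which lies in $[0,2]$, is within $\delta$ of
$$
\min\Big\{2,\ \min_{s,r}\big(s+\psi_r-\ln\zeta_{sr}\big)\Big\},\qquad\zeta_{sr}=\prod_ie^{-w_{isr}(g_i)}.
$$

As a function of the $\zeta_{sr}$, this expression is continuous on a unit cube and depends only on $\delta$. By the Weierstrass theorem, a fixed rational polynomial approximates it within $\delta$. By independence, the expectation of each monomial has the form $\prod_i\pi_i(x_i)$, with factors in $[0,1]$. Thus $U_1(x)$ is within $2\delta$ of the sum of $\mathbf 1[x\ne0]$, an additive cost, and a fixed linear combination of such products.

Let $\Gamma\ge1$ be an integer bounding the sum of the absolute coefficients. Compute each factor within $\delta/(\Gamma n)$, keeping it in $[0,1]$. Process the components in order, rounding each partial product down to a multiple of $\delta/(\Gamma n)$. For each vector of rounded products and each value of the indicator that something is maintained, keep a partial decision of least additive cost.

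The table has polynomial size, and it exactly minimizes a function within $4\delta$ of $U_1$. The resulting decision costs at most $V_1+8\delta$.

If this decision is not optimal, then either it or an optimal decision is nonzero. Its cost is then at least 1, so $V_1\ge1-8\delta$. The relative error is at most $8\delta/(1-8\delta)$, which is at most $\eta$ for small $\delta$. Algorithm A supplies an optimal continuation. ∎
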